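# On the Efficiency Bound for Quadruply Robust Inference with Multiple Mediators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wei, Cai, Shi and Song (2024) estimate the direct and indirect interventional effects of one mediator among several linked by a causal graph. Their main theorem gives consistency when one of four working models is correct, and normality with the nonparametric variance when all nuisance functions are estimated well. We construct estimators that are asymptotically normal, with uniformly valid confidence bounds, whenever any one of the four models is correct. Their variance never exceeds the nonparametric one and can be smaller by an arbitrary factor. For the direct effect we prove that this variance is the exact efficiency bound for quadruply robust inference. In general it is neither the nonparametric bound nor that of the graphical model, because a quadruply robust procedure can exploit only one independence statement of the graph. A second estimator attains the graphical bound for both effects under either of two working models. The condition $v\log n=o(\sqrt n)$ on the VC index of the working models is sharp.

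## 1. Introduction

When several mediators influence one another, the contribution of one of them can be measured by interventional effects (Vansteelandt and Daniel, 2017), or by averaging over a Markov equivalence class of graphs (Chakrabortty, Nandy and Li, 2018). Wei, Cai, Shi and Song (2024), hereafter WCSS, combine these ideas in a direct effect $DM_j$ and an indirect effect $\overline{IM}_j$. Their main result, Theorem 7.11, concerns working classes of VC index $O(n^\vartheta)$, $\vartheta<1/2$, and a consistently learned graph. It asserts consistency on the union of four working models. If all nuisance estimators satisfy product-rate conditions, it asserts normality with the nonparametric efficiency bound $V^{\rm np}$ as variance. Benkeser and Ran (2021) and Xia and Chan (2022) give results of the same type without a graph.

Two lines of work suggest that more is possible. The first seeks inference under misspecification. It uses sparse working models (Smucler, Rotnitzky and Robins, 2019; for mediation, Qi and Zhang, 2026), or additional conditions on the fitted nuisance functions (Benkeser et al., 2017; van der Laan, Luedtke and Carone, 2024), or balancing over a function class (Hirshberg and Wager, 2021; Gu et al., 2026). Closest to our bias bound is Gu (2026). In the partially linear model, that paper reduces the remainder to a product of approximation errors plus a squared stochastic error. Its basic estimator is told which approximation error is smaller.

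The second line lowers the variance by projecting onto the tangent space of a graphical model (Rotnitzky and Smucler, 2020; Bhattacharya, Nabi and Shpitser, 2022; Nabi, Guo and Liu, 2026). This projection can destroy robustness. We know of no earlier result that determines how much of the gain a robust procedure can keep.

### Contributions

1. **A new efficiency bound.** Let $M_I$ be the mediators that share no ancestor with $M_j$ in the mediator graph. Let $V^{\rm QR}$ be the variance obtained by using only the independence of $M_j$ and $M_I$ given confounders and exposure. We prove that no quadruply robust procedure for $DM_j$ can beat $V^{\rm QR}$, even at a law where all four models are correct (Theorem 6.3). If $V^{\rm G}$ is the bound of the graphical model, then $V^{\rm G}\le V^{\rm QR}\le V^{\rm np}$, and both ratios are unbounded.

2. **Estimators.** For both effects we attain $V^{\rm QR}$ on the union of all four models, and $V^{\rm G}$ on the union of the two that specify the mediator density (Theorem 6.2). The estimators do not know which model is correct. No convergence rate is assumed for any other nuisance function.

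3. **A sharp complexity condition.** These conclusions hold for arbitrary VC-type classes with $v\log n=o(\sqrt n)$, and this condition cannot be weakened (Proposition 6.4).

Sections 2 and 3 give the setting. Section 4 introduces the scores and the three variances. Section 5 constructs the estimators, Section 6 states their properties, and Section 7 discusses limitations. All proofs are in the Appendix.

## 2. Preliminaries

### 2.1. Graph terminology

We observe $n$ independent copies of $X=(C,A,M,Y)$. Here $C$ is a Euclidean vector of confounders, $A\in\{0,1\}$, $M\in\mathbb R^p$ and $Y\in\mathbb R$. The number $p\ge2$ and the index $j\in[p]$ are fixed, and $-j$ denotes $[p]\setminus\{j\}$.

Let $\mathcal G_M$ be a directed acyclic graph (DAG) on $[p]$ with parent sets $\mathrm{Pa}_k$. Each vertex counts as its own ancestor. Put
$$I=\{k:\ k\text{ and }j\text{ have no common ancestor in }\mathcal G_M\}.$$
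A vertex $k\ne j$ lies outside $I$ exactly when a path without colliders joins it to $j$. Hence Markov equivalent DAGs have the same $I$.

Let $\mathrm{MEC}(\mathcal C_M)$ be the equivalence class used by WCSS, represented by the partially directed graph $\mathcal C_M$. Let $\omega_S$ be the fraction of its members with $\mathrm{Pa}_j=S$.

### 2.2. Structural assumptions

Mediator densities and integrals are taken with respect to a known product $\lambda=\bigotimes_k\lambda_k$ of nondegenerate probability measures. We suppress the argument $C$ and write
$$e_a=P(A=a\mid C),\qquad \kappa^a=E(Y\mid C,A=a),\qquad \mu_S^a=E(Y\mid C,A=a,M_j,M_S).$$
Let $\pi^a_{U|W}$ be the density of $M_U$ given $(C,A=a,M_W)$. We abbreviate $e=e_1$, $\mu=\mu_{-j}$, $\pi_U=\pi_{U|\varnothing}$, $\pi_{jS}=\pi_{\{j\}\cup S}$ and $\pi=\pi_{[p]}$.

**Assumption 2.1 (Markov property).** $\pi^a=\prod_k\pi^a_{k|\mathrm{Pa}_k}$ for $a=0,1$.

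**Assumption 2.2 (Positivity and moments).** For a known $\varepsilon\in(0,1/2]$,
$$e_a\ge\varepsilon,\qquad \varepsilon\le\pi^a\le1/\varepsilon,\qquad E(Y^4\mid C,A,M)\le\varepsilon^{-4}.$$

**Assumption 2.3 (Structure learning).** An estimator with $P(\widehat{\mathcal C}_M\ne\mathcal C_M)\to0$ is available.

Assumption 2.1 follows from the causal assumptions of WCSS, and Assumption 2.3 is theirs. Assumption 2.2 bounds the joint mediator density, where WCSS bound $\pi_{-j|j}$, because the weights below also divide by $\pi_j$. It also makes a moment condition explicit.

## 3. Definition of the Causal Effects

For $S\subseteq -j$, exposure levels $a,a'$ and a nonempty $J\subseteq\{0,1\}$, set $e_J=\sum_{i\in J}e_i$ and $\pi_j^J=\sum_{i\in J}e_i\pi_j^i/e_J$. Define
$$\zeta(S,a,J,a')=\iint\mu_S^a(m_j,m_S)\,\pi_j^J(m_j)\,\pi_S^{a'}(m_S).$$
The identified effects of WCSS (their Definition 3.2 and Theorem 4.1) are
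$$DM_j=E\{\zeta(-j,1,\{1\},0)-\zeta(-j,1,\{0\},0)\},$$
$$\overline{IM}_j=TE-\sum_S\omega_S\,CE_S-DM_j,\tag{3.1}$$
where
$$TE=E(\kappa^1-\kappa^0),\qquad CE_S=E\{\zeta(S,1,\{0,1\},1)-\zeta(S,0,\{0,1\},0)\}.$$
We take these formulas as definitions, with the weights $\omega_S$ held fixed when the law varies. Throughout, $\psi$ is $DM_j$ or $\overline{IM}_j$.

## 4. Efficient Scores

### 4.1. Nonparametric scores

Put $w=\pi_j^J\pi_S^{a'}/(e_a\pi_{jS}^a)$. The uncentered score of $E\zeta(S,a,J,a')$ is
$$
\begin{aligned}
\zeta+1(A=a)\,w\,(Y-\mu_S^a)
&+\frac{1(A\in J)}{e_J}\Big\{\int\mu_S^a(M_j,\cdot)\,\pi_S^{a'}-\zeta\Big\}\\
&+\frac{1(A=a')}{e_{a'}}\Big\{\int\mu_S^a(\cdot,M_S)\,\pi_j^J-\zeta\Big\}.
\end{aligned}\tag{4.1}
$$
That of $E\kappa^a$ is $\kappa^a+1(A=a)(Y-\kappa^a)/e_a$. Linear combinations give the scores of the effects. Let $D^{\rm np}$ be the centered score of $\psi$.

For $DM_j$, (4.1) agrees with Benkeser and Ran (2021). It differs from the display in Theorem 4.3 of WCSS, whose outcome weights need correction. For example, if $M_{-j}$ is independent of all other variables, weighting $Y$ as printed there gives $DM_j=0$ whatever the effect of $M_j$. We verify (4.1) in the Appendix and make all comparisons with this corrected score.

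### 4.2. Scores that use the graph

Consider a triple $s=(U,U',W)$ of disjoint subsets of $[p]$ such that $M_U\perp M_{U'}\mid C,A,M_W$. Let $\Lambda_s$ be the space of square-integrable functions $g(C,A,M_{U\cup U'\cup W})$ with
$$E(g\mid C,A,M_{U\cup W})=E(g\mid C,A,M_{U'\cup W})=0.$$
Let $\Pi_U$ integrate out $m_U$ against $\pi^A_{U|W}$, and define $\Pi_{U'}$ likewise. The orthogonal projection of a function $h(C,A,M_{U\cup U'\cup W})$ onto $\Lambda_s$ is
$$h-\Pi_Uh-\Pi_{U'}h+\Pi_U\Pi_{U'}h.\tag{4.2}$$
To project $D^{\rm np}$, one takes $h=h_s:=E(D^{\rm np}+\psi\mid C,A,M_{U\cup U'\cup W})$, which is bounded.

Choose a member of the equivalence class and a topological order by a fixed rule. Let $\mathrm{pre}(k)$ be the predecessors of $k$. We use two lists of triples:
$$\mathcal L^{\rm QR}=\{(\{j\},I,\varnothing)\},\qquad 
\mathcal L^{\rm G}=\{(\{k\},\mathrm{pre}(k)\setminus\mathrm{Pa}_k,\mathrm{Pa}_k):k\in[p]\}.$$
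Triples with $U'=\varnothing$ are omitted. For $\star\in\{\mathrm{QR},\mathrm G\}$, let $\Lambda^\star=\sum_{s\in\mathcal L^\star}\Lambda_s$, and let $D^\star$ be $D^{\rm np}$ minus its projection onto $\Lambda^\star$. Write $V^{\rm np},V^{\rm QR},V^{\rm G}$ for the variances of the three scores.

**Proposition 4.1.** *Under Assumptions 2.1 and 2.2, $D^{\rm np}$ is the efficient influence function of $\psi$ in the nonparametric model, and $D^{\rm G}$ is that in the model of Assumption 2.1. The summands of $\Lambda^{\rm G}$ are orthogonal, and $\Lambda^{\rm QR}\subseteq\Lambda^{\rm G}$. Hence $V^{\rm G}\le V^{\rm QR}\le V^{\rm np}$.*

**Example 4.2.** Take three $\pm1$-valued mediators, the single edge $1\to2$, and $j=1$, so that $I=\{3\}$. Let $C$ be independent of everything else and $e=1/2$. Let $M_3$ be an independent fair sign, and for $|\rho|<1$ let
$$E(M_1\mid A)=A/2,\qquad E(M_2\mid A,M_1)=\rho M_1,\qquad Y=AM_1(M_2M_3+\beta).$$
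For $DM_1$, formula (4.1) gives
$$D^{\rm np}=2\beta A(M_1-\tfrac12)-2\beta(1-A)M_1+(1-A)M_2M_3.$$
Its projections onto $\Lambda^{\rm QR}$ and $\Lambda^{\rm G}$ are $\rho(1-A)M_1M_3$ and $(1-A)M_2M_3$. Therefore
$$V^{\rm np}=\frac{7\beta^2+1}2,\qquad V^{\rm QR}=\frac{7\beta^2+1-\rho^2}2,\qquad V^{\rm G}=\frac{7\beta^2}2.$$
Both successive ratios can be arbitrarily large. On $\{A=0\}$, the score of $\overline{IM}_1$ is $-M_2M_3$ plus a function of $M_1$. The two gaps for that effect are thus at least $\rho^2/2$ and $(1-\rho^2)/2$.

## 5. Multiply Robust Estimators

### 5.1. Elementary functionals and working models

The estimators are assembled from the *elementary functionals* below. Each has the form $\chi=E\chi_0(P_C)$, where $P_c$ is the law of $Z=(A,M,Y)$ given $C=c$. Each has a nuisance vector $\eta=(\eta_b)$, a score $\varphi(\eta)$, and a set of *interacting pairs* $b\sim b'$ of components.

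| Functional | Score | Components | Interacting pairs |
|---|---|---|---|
| $TE$ | Section 4.1 | $e,\kappa$ | the only pair |
| $CE_S$, or $DM_j$ with $S=-j$ | from (4.1) | $e,\pi_j,\pi_S,\pi_{jS},\mu_S$ | $\mu_S$ with each other component; all pairs among $e,\pi_j,\pi_S$ |
| $E(h-\Pi_U\Pi_{U'}h)$, for a given bounded $h$ | (4.2) | $\pi_{U\mid W},\pi_{U'\mid W}$ | the only pair |

The last functional is defined whether or not the independence holds, and it vanishes when it does. In that row, $\chi_0$ and $\varphi$ also depend on $c$ through $h$.

Working values of $e$ lie in $[\varepsilon,1-\varepsilon]$, with $e_0=1-e$. Working densities lie in $[\varepsilon^2,\varepsilon^{-2}]$, and working regressions in $[-1/\varepsilon,1/\varepsilon]$. All estimates are truncated to these ranges. They need not be normalized or mutually compatible.

At a fixed $c$, let $d_b(\eta,\eta')$ be the $L^2$ distance between the $b$th components under the product of the uniform law on $\{0,1\}$ and $\lambda$. Put $d^2=\sum_bd_b^2$. Each component has a working class $\mathcal F_b$, which may change with $n$. For measurability we take it countable.

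**Assumption 5.1 (Complexity).** There are a constant $A_0\ge3$ and an index $v=v_n\ge1$ with the following property. For every finitely supported law $Q$ of $C$ and every $x\in(0,1]$, each $\mathcal F_b$ is covered by $(A_0/x)^v$ balls of radius $x$ in the distance $(\int d_b^2\,dQ)^{1/2}$.

The bounded VC-type classes used by WCSS (Chernozhukov, Chetverikov and Kato, 2014) satisfy this. Indeed, by the law of large numbers their packing bounds extend from finitely supported measures to all probability measures.

Define the approximation errors
$$r_b=\inf_{\theta\in\mathcal F_b}\big[E\,d_b^2\{\theta(C),\eta_b(P_C)\}\big]^{1/2}.$$
A component is *correct* if $r_b=0$. The four models require the following components to be correct:
$$\mathscr M_0:\ \mu,\pi;\qquad \mathscr M_1:\ e,\pi;\qquad \mathscr M_2:\ e,\pi_j,\mu;\qquad \mathscr M_3:\ e,\pi_{-j},\mu.$$
For $\overline{IM}_j$, models $\mathscr M_2$ and $\mathscr M_3$ also require $\mu_S$ whenever $\omega_S>0$. These are the four models of WCSS, adapted to (4.1). In particular, $\mathscr M_1$ includes the whole mediator density, which enters the corrected weights. Model $\mathscr M_3$ lists the regressions $\mu_S$, which their third strategy also uses.

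We let each class contain the functions induced by the others. Thus a class for a density induces classes for its marginals and conditionals, and classes for $(\mu,\pi)$ induce classes for $\mu_S$ and $\kappa$. These maps are Lipschitz, so this changes $v$ and $A_0$ only by constant factors.

### 5.2. Training a score

Each component has a quadratic loss. For $e$ it is $\ell_b=e^2-2Ae$. For a regression $\eta_b$ of $Y$ it is $\ell_b=\eta_b^2-2Y\eta_b$, evaluated at the observation. For a density it is
$$\ell_b=\int\pi^A_{U|W}(\cdot\mid M_W)^2-2\pi^A_{U|W}(M_U\mid M_W).$$
Put $\ell=\sum_b\ell_b$ and $R(\eta,Q)=E_Q\varphi(\eta)-\chi_0(Q)$.

**Lemma 5.2.** *The functions $\varphi$ and $\ell$ are affine in $y$ with bounded coefficients. There is $K\ge1$, depending only on $\varepsilon$ and the bound on $h$, such that the following hold for every law $Q$ of $Z$ obeying Assumption 2.2. Here $\eta^*=\eta(Q)$.*

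*(a)* $E_Q\{\varphi(\eta)-\varphi(\eta')\}^2+E_Q\{\ell(\eta)-\ell(\eta')\}^2\le Kd^2(\eta,\eta')$.

*(b)* $K^{-1}d_b^2(\eta,\eta^*)\le E_Q\{\ell_b(\eta)-\ell_b(\eta^*)\}\le Kd_b^2(\eta,\eta^*)$.

*(c)* $|R(\eta,Q)|\le K\sum_{b\sim b'}d_b(\eta,\eta^*)\,d_{b'}(\eta,\eta^*)\le2Kd^2(\eta,\eta^*)$.

If one member of an interacting pair is misspecified, the bias of a plug-in score is in general linear in the estimation error of the other. Algorithm 1 removes this term. It combines defensive forecasting (Vovk, Takemura and Shafer, 2005), projected gradient steps (Zinkevich, 2003), the function $F(x)=1+x+x^2/2$ of Catoni (2012), and online-to-batch averaging (Cesa-Bianchi, Conconi and Gentile, 2004).

Let $\bar\lambda$ be the product of $\lambda$ and the uniform laws on $\{0,1\}$ and $\{\pm1/\varepsilon\}$. Let $\mathcal Q$ be the set of $\bar\lambda$-densities of laws of $Z$ that obey Assumption 2.2. After multiplication by $e_a$, the positivity constraints are linear in the joint density. So $\mathcal Q$ is a closed, bounded, convex subset of $L^2(\bar\lambda)$, and it contains the constant $1$.

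Split the data into subsamples of sizes $n_0$, $n_0$ and $n_1=n-2n_0$, with $v\le n_0$. The first subsample supplies *pilots*, as follows.

Enumerate the rational step functions on dyadic cubes, truncated to the relevant range. They are dense in $L^2$ of every probability measure among functions with that range. Estimate each of $e,\pi,\mu$ by minimizing its empirical loss over the first $\lceil\sqrt{n_0}\rceil$ of them. Substituting these estimates into the defining formulas gives pilots $\tilde\eta_b$ and $\tilde h_s$ for all components and all $h_s$. The pilots are consistent at every law, at no guaranteed rate.

**Algorithm 1** (for one elementary functional).

1. Using the empirical law of $C$ in the first subsample, greedily select a maximal subset of $\mathcal F_b$ whose members are more than $2v/n_0$ apart. Add the pilot and call the result $\mathcal N_b$.

2. A *candidate* $\theta$ consists of a nonempty set $B$ of components and functions $\theta_b\in\mathcal N_b$, $b\in B$. Let $N$ be the number of candidates. At a given $c$, let $\eta[\theta]$ be $\eta$ with the components in $B$ replaced by $\theta_b(c)$. For $\xi=\pm1$, put
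$$g_{\theta,\xi}(\eta)=\xi\{\varphi(\eta)-\varphi(\eta[\theta])\}+3K^2\{\ell(\eta)-\ell(\eta[\theta])\}.$$
Set $\Omega_0(\theta,\xi)=1/(2N)$ and $\gamma=1/(18K^5)$. Write $\Omega_t=\sum_{\theta,\xi}\Omega_t(\theta,\xi)$.

3. Let $X_1,\dots,X_{n_0}$ be the second subsample. For $t=1,\dots,n_0$, define
$$G_t(\eta)=\sum_{\theta,\xi}\frac{\Omega_{t-1}(\theta,\xi)}{\Omega_{t-1}}\big\{g_{\theta,\xi}(\eta)+d^2(\eta,\eta[\theta])\big\}.$$
At any $c$, start from $q_1=1$, and for $i=1,\dots,n_0^2$ set
$$\eta_{t,i}(c)=\eta(q_i),\qquad q_{i+1}=\mathrm{Proj}_{\mathcal Q}\big[q_i+n_0^{-1}G_t\{\eta_{t,i}(c)\}\big].$$
Then update
$$\Omega_t(\theta,\xi)=\Omega_{t-1}(\theta,\xi)\;n_0^{-2}\sum_iF\big[\gamma g_{\theta,\xi}\{\eta_{t,i}(C_t)\}(X_t)\big].$$

4. Return $\hat\varphi(c,z)=n_0^{-3}\sum_{t,i}\varphi\{\eta_{t,i}(c)\}(c,z)$.

### 5.3. The estimators

Using $\widehat{\mathcal C}_M$, run Algorithm 1 for each elementary functional in $\psi$. Combine the outputs into a score $\hat\varphi_\psi$, as in (3.1). Run it also for each $s\in\mathcal L^\star$ with $h=\tilde h_s$, obtaining $\hat\varphi_s$. Let $\hat\psi^\star$ and $\hat\sigma^2$ be the sample mean and variance, over the third subsample, of
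$$\hat\varphi^\star=\hat\varphi_\psi-\sum_{s\in\mathcal L^\star}\hat\varphi_s.$$

Let $\Xi_n^\star$ be the sum of $r_br_{b'}$ over the interacting pairs of all elementary functionals used with the true graph. The table in Section 5.1 shows that
$$\Xi_n^{\rm QR}=0\ \text{ on }\ \mathscr M_0\cup\mathscr M_1\cup\mathscr M_2\cup\mathscr M_3,\qquad \Xi_n^{\rm G}=0\ \text{ on }\ \mathscr M_0\cup\mathscr M_1.\tag{5.1}$$
For the triple $(\{j\},I,\varnothing)$, the reason is that each of the four models makes $\pi_j$ or $\pi_I$ correct.

## 6. Asymptotic Properties

Write $\Delta(k)=(v/k)\{1+\log(k/v)\}$. Let $\|\cdot\|$ be the $L^2(P)$ norm, $\Phi$ the standard normal distribution function, and $z=\Phi^{-1}(1-\alpha)$ with $\alpha\in(0,1/2)$. Constants in $\lesssim$ depend only on $\varepsilon$, $A_0$ and $p$.

### 6.1. Robust inference

**Theorem 6.1.** *Under Assumptions 2.2 and 5.1, the output of Algorithm 1 satisfies*
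$$E|P\hat\varphi-\chi|\lesssim\Delta(n_0)+\sum_{b\sim b'}r_br_{b'},$$
$$E\big\|\hat\varphi-\varphi\{\eta(P_C)\}\big\|^2\lesssim\Delta(n_0)+E\,d^2\{\tilde\eta(C),\eta(P_C)\}.$$

**Theorem 6.2 (Main theorem).** *Let Assumptions 2.1–2.3 and 5.1 hold, and let $n_0/n\to0$. Let $\psi\in\{DM_j,\overline{IM}_j\}$ and $\star\in\{\mathrm{QR},\mathrm G\}$.*

*(i)* $\hat\psi^\star-\psi=O_P\{n^{-1/2}+\Delta(n_0)+\Xi_n^\star\}$.

*(ii) At every fixed $P$ with $\Delta(n_0)+\Xi^\star_n=o(n^{-1/2})$,*
$$\sqrt n(\hat\psi^\star-\psi)=n^{-1/2}\sum_{i=1}^nD^\star(X_i)+o_P(1)\rightsquigarrow N(0,V^\star),\qquad\hat\sigma^2\to_PV^\star.$$

*(iii) Let $\tau_n\to0$ and $n^{1/12}\tau_n\to\infty$. Let $\mathcal P_n$ be sets of laws on which the assumptions, and $\sqrt n\{\Delta(n_0)+\Xi_n^\star\}=o(\tau_n)$, hold uniformly. Put $\hat U_n=\hat\psi^\star+(z\hat\sigma+\tau_n)/\sqrt{n_1}$. Then*
$$\liminf_n\inf_{P\in\mathcal P_n}P(\psi\le\hat U_n)\ge1-\alpha.$$
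*The same holds for the corresponding lower confidence bound.*

If $v\log n=o(\sqrt n)$, suitable $n_0$ and $\tau_n$ exist, because $\Delta(n_0)\le(n/n_0)\Delta(n)$. Under the condition $v=O(n^\vartheta)$, $\vartheta<1/2$, of WCSS, one may take $n_0=\lfloor n/\log n\rfloor$ and $\tau_n=1/\log n$.

By (5.1), $\hat\psi^{\rm QR}$ is then asymptotically normal on the whole union model, where WCSS prove only consistency. Its variance is $V^{\rm QR}\le V^{\rm np}$. If the graph is known, $\mathcal P_n$ may consist of all laws in the union that obey Assumptions 2.1 and 2.2.

The theorem also covers the product-rate regime in which no model is exactly correct. There, approximation errors replace estimation errors, and $\hat\psi^{\rm G}$ lowers the variance to $V^{\rm G}$. Products of two density errors must be counted among the products, as (A.1) shows.

### 6.2. Optimality

In this subsection the graph is known. When $V^\star>0$, Theorem 6.2(ii) gives
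$$P\{\sqrt n(\hat U_n-\psi)\le x\}\to\Phi(x/\sqrt{V^\star}-z).$$
Call an upper confidence bound $U_n$ *honest* on a set of laws if it has the uniform coverage property in Theorem 6.2(iii) there.

**Theorem 6.3 (Efficiency bounds).** *Let $P$ obey Assumptions 2.1 and 2.2. There is $\varepsilon'>0$ such that the following hold, where all models consist of laws obeying these assumptions with constant $\varepsilon'$.*

*(i) Let $\psi=DM_j$, let the law of $C$ be atomless, and let $0<V<V^{\rm QR}$. There are working classes of index one, all correct at $P$, such that every $U_n$ that is honest on $\mathscr M_2$ satisfies*
$$\limsup_nP\{\sqrt n(U_n-\psi)\le x\}\le\Phi(x/\sqrt V-z)\qquad\text{for all }x>0.\tag{6.1}$$

*(ii) Let $\psi$ be either effect, and let $0<V<V^{\rm G}$. There are such classes for which every $U_n$ that is honest on the intersection of the four models satisfies (6.1).*

The conclusions persist when the classes are enlarged. Part (ii) is the classical efficiency bound. Part (i) is different in kind: all four models are correct at $P$, yet honesty on $\mathscr M_2$ raises the bound from $V^{\rm G}$ to $V^{\rm QR}$.

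Together with Theorem 6.2, this identifies $V^{\rm QR}$ as the efficiency bound for quadruply robust inference on $DM_j$ with general working classes. The variance $V^{\rm np}$ is optimal exactly when $D^{\rm np}\perp\Lambda^{\rm QR}$, for instance when $I=\varnothing$.

The proof hides a mixture of Markov laws in the continuous confounder, a device related to those of Robins and Ritov (1997) and Shah and Peters (2020). The new step is to determine which directions such mixtures reach when the marginal law of $M_j$ is held fixed.

The last result shows that the complexity condition is needed. Gu et al. (2026) prove a bound of this type for the partially linear model.

**Proposition 6.4.** *Let each $\lambda_k$ be uniform on $\{\pm1\}$, let the graph be arbitrary, and let $1\le v\le n$. There are classes of index $v$, a fixed law $P_0$, and laws $P_1,\dots,P_N$, all obeying Assumptions 2.1 and 2.2 and lying in all four models, with the following properties. The values $\psi(P_i)$, $i\ge1$, coincide, and*
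$$|\psi(P_1)-\psi(P_0)|\ge\Delta(n)/16,\qquad \mathrm{TV}\Big(P_0^n,\ N^{-1}\sum_{i\ge1}P_i^n\Big)\to0.$$

Thus no estimator has uniform error $o_P\{\Delta(n)\}$. Moreover, honest bounds must cover $\psi(P_1)$ with asymptotic probability at least $1-\alpha$ under $P_0$. So conclusions (ii) and (iii) of Theorem 6.2 can hold together for all classes only if $\sqrt n\Delta(n)\to0$, that is, $v\log n=o(\sqrt n)$.

## 7. Discussion

We prove that $V^{\rm QR}$ is exact only for $DM_j$, with $\mathscr M_2$ specifying $(e,\pi_j,\mu)$. For $\overline{IM}_j$, that model also fixes the regressions $\mu_S$, which can carry information about the mediator law. There we show only that the optimal quadruply robust variance lies between $V^{\rm G}$ and $V^{\rm QR}$.

We retain consistent structure learning, keep $p$ fixed, and use only the restrictions of the mediator graph. Algorithm 1 enumerates nets of size $\exp\{O(v\log n)\}$. It establishes what is statistically attainable, and it is not a practical method for large $v$.

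## Appendix A. Technical Proofs

### A.1. Proofs for Sections 4 and 5

**Proof of Lemma 5.2.** All working functions are bounded, and all denominators are bounded below. Change one factor at a time. The differences in (a) are then bounded by a constant times $1+|Y|$ times a sum of absolute differences of components. Each such difference is evaluated at $Z$ or integrated over some coordinates. Jensen's inequality and Assumption 2.2 give (a).

Each excess loss in (b) is a weighted integral of $(\eta_b-\eta^*_b)^2$. The weight is bounded above and below by Assumption 2.2.

For (c), take the expectation of (4.1) and suppress the exposure superscripts. Since $w^*e_a^*\pi_{jS}^*=\pi_j^*\pi_S^*$, this expectation minus $\zeta^*$ equals
$$
\begin{aligned}
&\iint(w-w^*)\,e_a^*\pi_{jS}^*(\mu_S^*-\mu_S)
+\Big(\frac{e_J^*}{e_J}-1\Big)\iint\mu_S(\pi_j^*-\pi_j)\pi_S\\
&\quad+\Big(\frac{e_{a'}^*}{e_{a'}}-1\Big)\iint\mu_S\pi_j(\pi_S^*-\pi_S)
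-\iint\mu_S(\pi_j^*-\pi_j)(\pi_S^*-\pi_S).
\end{aligned}\tag{A.1}
$$
Here $\pi_j$ stands for $\pi_j^J$. Its error is $\lesssim d_{\pi_j}$ if $|J|=1$. If $|J|=2$, its error is $\lesssim d_e+d_{\pi_j}$, and the second term of (A.1) vanishes.

For $\kappa^a$, the remainder is $(e_a^*/e_a-1)(\kappa^{a*}-\kappa^a)$.

For (4.2), use $E_Q\Pi_Uh=E_Q\Pi_U\Pi^*_{U'}h$ and the symmetric identity. These do not require independence. The remainder is
$$E_Q(\Pi_U-\Pi_U^*)(\Pi_{U'}-\Pi_{U'}^*)h.$$
In all three cases Cauchy–Schwarz gives the first inequality in (c). The second holds because a component belongs to at most four pairs. ∎

By a *path* with score $s$ we mean laws $P_t$, for small $|t|$, such that $dP_t/dP=1+ts+\cdots$ is a polynomial in $t$ with bounded coefficients. Along a path, every nuisance function is Lipschitz in $t$ in the supremum norm. Apply Lemma 5.2(c), with $\varepsilon/2$ in place of $\varepsilon$, to the nuisance functions of $P$ and the law $P_t$. This gives
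$$\psi(P_t)=\psi(P)+tE(D^{\rm np}s)+O(t^2).\tag{A.2}$$

**Proof of Proposition 4.1.** Every bounded centered function is the score of a path. So (A.2) identifies $D^{\rm np}$.

The tangent space of the Markov model is standard (Rotnitzky and Smucler, 2020). It is obtained by tilting each factor of the likelihood, and is the orthogonal sum of:

- the centered functions of $(C,A)$;
- the functions with mean zero given $(C,A,M)$;
- for each $k$, the space $\mathcal T_k$ of functions of $(C,A,M_k,M_{\mathrm{Pa}_k})$ with mean zero given $(C,A,M_{\mathrm{Pa}_k})$.

Scores of Markov paths are dense in this sum.

Consider the functions of $(C,A,M_k,M_{\mathrm{pre}(k)})$ with mean zero given $(C,A,M_{\mathrm{pre}(k)})$. Conditioning on $(C,A,M_k,M_{\mathrm{Pa}_k})$ splits this space orthogonally into $\mathcal T_k$ and the $k$th summand of $\Lambda^{\rm G}$. The martingale decomposition along the topological order now shows that these summands are orthogonal. It also shows that $\Lambda^{\rm G}$ is the orthogonal complement of the tangent space among centered functions.

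Finally, let $g\in\Lambda^{\rm QR}$. Along a Markov path, $M_j$ and $M_I$ remain conditionally independent. Hence
$$E_tg=E_t\iint g\,(\pi_{j,t}-\pi_j)(\pi_{I,t}-\pi_I)=O(t^2).$$
So $g$ is orthogonal to the tangent space and lies in $\Lambda^{\rm G}$. ∎

### A.2. Proofs for Section 6.1

Write $\Delta=\Delta(n_0)$, and note that $\Delta\ge1/n_0$. By Assumption 5.1, $|\mathcal N_b|\le1+(A_0n_0/v)^v$. Hence $\log(2N)\lesssim n_0\Delta$.

**Lemma A.1.** *For each fixed $\theta^0\in\mathcal F_b$ there is $\theta\in\mathcal N_b$, depending only on the first subsample, with $E\,d_b\{\theta(C),\theta^0(C)\}\lesssim\Delta$.*

**Proof.** We use offset symmetrization (Liang, Rakhlin and Sridharan, 2015). The functions $g=d_b(\theta,\theta^0)$, $\theta\in\mathcal F_b$, take values in some $[0,K_0]$ and obey the covering bound of Assumption 5.1. Let $\mathbb P$ be the empirical measure of the first subsample, and $\mathbb P'$ that of an independent copy.

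We have $\mathbb P'-3\mathbb P=2(\mathbb P'-\mathbb P)-(\mathbb P'+\mathbb P)$. Jensen's inequality and symmetrization with independent signs $\xi_i$ therefore give
$$E\sup_g(Pg-3\mathbb Pg)\le2E\sup_g\frac1{n_0}\sum_i(2\xi_i-1)g(C_i).$$
Given the $C_i$, pass to a cover of radius $v/n_0$ by $[0,K_0]$-valued functions. This changes the last supremum by at most $3v/n_0$.

For $u=1/(2K_0)$ and $g\in[0,K_0]$,
$$E\exp\{u(2\xi_i-1)g\}\le\exp(2u^2g^2-ug)\le1.$$
So the expected maximum over the cover is at most $v\log(A_0n_0/v)/(un_0)\lesssim\Delta$. By maximality, some member of $\mathcal N_b\cap\mathcal F_b$ has $\mathbb Pg\le2v/n_0$. This proves the lemma. ∎

**Proof of Theorem 6.1.** In Steps 1–3 we condition on the first subsample. Let $\langle\cdot\rangle_t$ denote the following operation: evaluate at $\eta=\eta_{t,i}(C)$, average over $i$, and integrate over an independent $X\sim P$. Abbreviate $R(\eta)=R(\eta,P_C)$.

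*Step 1: the total weight has bounded mean.* By Lemma 5.2(a), for every $Q$ covered by that lemma,
$$E_Q\,g_{\theta,\xi}(\eta)^2\le\gamma^{-1}d^2(\eta,\eta[\theta]).\tag{A.3}$$
If $\eta=\eta(Q)$, parts (b) and (c) give
$$E_Q\,g_{\theta,\xi}(\eta)\le(2K-3K)\,d^2(\eta,\eta[\theta])\le-d^2(\eta,\eta[\theta]).$$
Fix $c$ and put $G_{t,i}=G_t\{\eta_{t,i}(c)\}$. The last display shows that $\int G_{t,i}q_i\,d\bar\lambda\le0$.

Projection onto $\mathcal Q$ is a contraction. So for $q\in\mathcal Q$, with norms in $L^2(\bar\lambda)$,
$$\|q_{i+1}-q\|^2\le\|q_i-q\|^2+\frac2{n_0}\int G_{t,i}(q_i-q)\,d\bar\lambda+\frac{\|G_{t,i}\|^2}{n_0^2}.$$
Both $\mathcal Q$ and $G_{t,i}$ are bounded. Summing over $i$ gives, for a constant $K_1$,
$$n_0^{-2}\sum_i\int G_{t,i}\,q\,d\bar\lambda\le K_1/n_0\qquad\text{for all }q\in\mathcal Q.$$

Some $q\in\mathcal Q$ has the same law of $(A,M)$ and the same regression of $Y$ as $P_c$. Since $G_t$ is affine in $y$, it follows that $\langle G_t\rangle_t\le K_1/n_0$. By (A.3), the conditional mean of $\Omega_t/\Omega_{t-1}$ given the past is at most $1+\gamma\langle G_t\rangle_t$. Hence
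$$E\log\Omega_{n_0}\le\log E\Omega_{n_0}\le\gamma K_1.\tag{A.4}$$

*Step 2: nuisance errors.* Fix a candidate $\theta$ with component set $B$. Put
$$x_b=d_b\{\eta,\eta(P_C)\},\qquad\delta_b=d_b\{\theta_b(C),\eta_b(P_C)\}.$$
Let $x_B^2$ and $\delta_B^2$ be the sums of their squares over $B$. Define
$$L_{\xi,t}=n_0^{-2}\sum_i\log F\big[\gamma g_{\theta,\xi}\{\eta_{t,i}(C_t)\}(X_t)\big].$$
By concavity of the logarithm,
$$\sum_tL_{\xi,t}\le\log(2N)+\log\Omega_{n_0}.\tag{A.5}$$

Since $F(x)F(-x)=1+x^4/4\ge1$, we have $\log F(x)\ge-\log F(-x)\ge x-x^2/2$. Also $d^2(\eta,\eta[\theta])\le2x_B^2+2\delta_B^2$. Let $E_{t-1}$ denote expectation given the past, and put $K_2=3K^3+1$. Then (A.3) and Lemma 5.2(b) yield
$$E_{t-1}L_{\xi,t}\ge\gamma\big\langle\xi R(\eta)-\xi R(\eta[\theta])+x_B^2-K_2\delta_B^2\big\rangle_t.\tag{A.6}$$
Averaging over $\xi=\pm1$ cancels both remainders. With (A.4) and (A.5), we obtain for every candidate
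$$n_0^{-1}\sum_tE\langle x_B^2\rangle_t\lesssim\|\delta_B\|^2+\Delta.\tag{A.7}$$
Take the candidate formed by all the pilots. Jensen's inequality and Lemma 5.2(a) then give the second assertion of the theorem.

*Step 3: bias.* Put $H_\xi=\sum_t(L_{\xi,t}-E_{t-1}L_{\xi,t})$. Since $|F'/F|\le1$, we have $|\log F(x)|\le|x|$. Orthogonality of martingale increments, (A.3) and (A.7) give
$$E|H_\xi|\le1+EH_\xi^2\lesssim n_0(\|\delta_B\|^2+\Delta).$$
The bias is $P\hat\varphi-\chi=n_0^{-1}\sum_t\langle R(\eta)\rangle_t$. Inequalities (A.5) and (A.6) hold almost surely for both signs. Apply them with the sign of the bias, bound the martingale term by $|H_1|+|H_{-1}|$, and take expectations:
$$E|P\hat\varphi-\chi|\lesssim\Delta+\|\delta_B\|^2+n_0^{-1}\sum_tE\big\langle|R(\eta[\theta])|\big\rangle_t.\tag{A.8}$$

*Step 4: choice of the candidate.* Expectations now include the first subsample. For each $b$, choose a nonrandom $\theta_b^0\in\mathcal F_b$ with error at most $r_b+\Delta$. Approximate it by $\theta_b$ as in Lemma A.1.

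Then $\delta_b\le\delta_b^0+\delta_b^1$, where $\delta_b^0$ is a nonrandom function with $\|\delta_b^0\|\le r_b+\Delta$, and $\delta_b^1$ is bounded with $E\delta_b^1\lesssim\Delta$. Thus $E\|\delta_b\|^2\lesssim r_b^2+\Delta$. Applying (A.7) to singletons gives
$$n_0^{-1}\sum_tE\langle x_b^2\rangle_t\lesssim r_b^2+\Delta\qquad\text{for every }b.$$

Form $B$ by taking from each interacting pair a member with the smaller approximation error. Then $\sum_{b\in B}r_b^2\le\sum_{b\sim b'}r_br_{b'}$. Since $B$ meets every pair, Lemma 5.2(c) gives
$$|R(\eta[\theta])|\lesssim\delta_B^2+\sum_{b\in B,\ b'\notin B,\ b\sim b'}\delta_bx_{b'}.$$
Use Cauchy–Schwarz for $\delta_b^0x_{b'}$, and the boundedness of $x_{b'}$ for $\delta_b^1x_{b'}$. The averaged expectation of $\delta_bx_{b'}$ is then
$$\lesssim r_b(r_{b'}+\sqrt\Delta)+\Delta\lesssim r_br_{b'}+r_b^2+\Delta.$$
Substitution in (A.8) completes the proof. ∎

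**Proof of Theorem 6.2.** On $\{\widehat{\mathcal C}_M=\mathcal C_M\}$, the estimator equals the one computed with the true graph. So we may take the graph as known.

Under Assumption 2.1, the functionals attached to $s\in\mathcal L^\star$ vanish. Theorem 6.1 therefore gives
$$E|P\hat\varphi^\star-\psi|\lesssim\Delta+\Xi_n^\star.\tag{A.9}$$
Moreover $|\hat\varphi^\star|\lesssim1+|Y|$, and $\hat\varphi^\star$ is independent of the third subsample. This proves (i).

For (ii), we first check that the pilots are consistent. Each empirical loss has variance $O(1/n_0)$. So the expected largest deviation among $\lceil\sqrt{n_0}\rceil$ of them is $O(n_0^{-1/4})$. Lemma 5.2(b) and the density of the step functions give mean square consistency for $e,\pi,\mu$. The other pilots, including $\tilde h_s$, are bounded Lipschitz images of these and are consistent too.

By Theorem 6.1, $\hat\varphi_\psi\to D^{\rm np}+\psi$ in mean square. Likewise, $\hat\varphi_s$ approaches the projection of $\tilde h_s$ onto $\Lambda_s$, and hence that of $h_s$. The spaces in each list are orthogonal, so
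$$E\|\hat\varphi^\star-\psi-D^\star\|^2\to0.$$
Conditional Chebyshev bounds and (A.9) give the expansion over the third subsample and the consistency of $\hat\sigma^2$. The omitted $2n_0=o(n)$ observations contribute $o_P(1)$.

For (iii), condition on the first two subsamples. Let $\sigma^2$ be the variance of $\hat\varphi^\star$, and put $T=\sqrt{n_1}(\hat\psi^\star-P\hat\varphi^\star)$.

- If $\sigma\ge\tau_n^2$, the Berry–Esseen theorem gives $P(T<-z\sigma)\le\alpha+O(\tau_n^{-6}n^{-1/2})$.
- If $\sigma<\tau_n^2$, Chebyshev's inequality gives $P(T<-\tau_n/3)\le9\tau_n^2$.

Bounded fourth moments give $|\hat\sigma-\sigma|=O_P(n^{-1/4})$. Thus $z|\hat\sigma-\sigma|\le\tau_n/3$ with probability tending to one uniformly. By (A.9), the same is true of $\sqrt{n_1}|P\hat\varphi^\star-\psi|\le\tau_n/3$. These two events and $T\ge-z\sigma-\tau_n/3$ together imply $\psi\le\hat U_n$. The lower bound is symmetric. ∎

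### A.3. Proofs for Section 6.2

**Lemma A.2.** *Let $P$ obey Assumptions 2.1 and 2.2. There are $\varepsilon'>0$ and a linear space $\mathcal S$ of bounded functions with two properties.*

*(a) The closure of $\mathcal S$ contains every centered function in $L^2(P)$ orthogonal to $\Lambda^{\rm QR}$.*

*(b) Each $s\in\mathcal S$ is the score of a path $P_t$ whose mediator density, for small $|t|$, is a finite mixture of Markov densities. These densities lie in $[\varepsilon',1/\varepsilon']$, and each has the same $\pi_j$ as $P_t$. The mixing weights do not depend on $(c,a)$.*

**Proof.** We suppress $(c,a)$; all constants are uniform in it. Write $f_k=\pi_{k|\mathrm{Pa}_k}$.

For $k\ne j$, split the range of $M_k$ into two sets of positive $\lambda_k$-measure. Let $\nu_k$ be the density that is constant on each set and gives each mass $1/2$. Let $u_k=\pm1$ on the two sets. Put $\nu_j=\pi_j$ and $\nu=\prod_k\nu_k$. Call a density *admissible* if it is Markov to $\mathcal G_M$ and its $j$th marginal is $\pi_j$.

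*Step 1: the product density $\nu$ is a mixture component of $\pi$.* Choose $\beta\in(0,1/2]$ with $\beta\nu_k\le f_k/2$ for all $k$. Write $f_k=(1-\beta)f_k'+\beta\nu_k$. Each $f_k'$ is a conditional density given the same parents, bounded above and below. Then
$$\pi=(1-\beta)f_j'\prod_{k\ne j}f_k+\beta\,\nu_j\prod_{k\ne j}\{(1-\beta)f_k'+\beta\nu_k\}.$$
Expand the last product. Every resulting density has $j$th factor $\nu_j$, and so is admissible. The first density is Markov. Its $j$th marginal is also $\pi_j$, because that is true of $\pi$ and of all the other terms. Thus $\pi$ is a mixture of admissible densities in which $\nu$ has weight $\beta^p$.

*Step 2: directions available at $\nu$.* Call a nonempty $T\subseteq[p]$ *free* if $j\notin T$ or $T\not\subseteq I\cup\{j\}$. A *basic direction* is
$$H=\nu\prod_{k\in T}g_k,$$
where $T$ is free and the functions $g_k(c,a,m_k)$ are bounded with $\int g_k\nu_k=0$. We claim that $\nu+tH$ is a mixture of admissible densities for small $t$ of either sign. By scaling, assume $|g_k|\le1$.

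If $j\notin T$, use the admissible product densities $\nu\prod_{k\in T}(1+\xi_kg_k/2)$, with $\xi_k=\pm1$.

If $j\in T$, take a shortest collider-free path $j=k_0,k_1,\dots,k_l$ from $j$ to $T\setminus\{j\}$. Such a path exists because $T$ is free, and its interior vertices are outside $T$. Put $\phi_0=g_j$, $\phi_l=g_{k_l}$, and $\phi_i=u_{k_i}$ for $0<i<l$. Use the densities
$$\nu\prod_{i=1}^l\Big(1+\frac{\xi_i'\phi_{i-1}\phi_i}2\Big)\prod_{k\in T\setminus\{j,k_l\}}\Big(1+\frac{\xi_kg_k}2\Big),\qquad\xi_i',\xi_k=\pm1.$$
Each vertex of the path has at most one parent on it. Each edge factor integrates to one against the $\nu$-law of either endpoint. So these are Markov densities with marginals $\nu_k$ along the path. In particular they are admissible.

In either case, let $N'\le p$ be the number of signs. Average uniformly over the sign vectors whose product is $+1$, or over those whose product is $-1$. Every nonempty proper subproduct of the signs has mean zero, and $u_k^2=1$. The two averages are therefore $\nu\pm2^{-N'}H$, which proves the claim.

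By convexity and Step 1, for every finite linear combination $H$ of basic directions and all small $|t|$, the density $\pi+tH$ is a finite mixture of admissible densities. The weights do not depend on $(c,a)$. Each density used is a product of at most $2p$ factors, with upper and lower bounds that do not depend on $H$.

*Step 3: the paths.* Let $g_0(c,a,m_j)$ be bounded with $\int g_0\,d\lambda_j=0$. Replacing $f_j$ by $f_j+tg_0$ gives a Markov density $\pi^{(t)}$ with $j$th marginal $\pi_j+tg_0$.

Apply Steps 1 and 2 to $\pi^{(t)}$, recentering each $g_j$ at the new marginal. This turns $H$ into a polynomial $H_t=H+O(t)$, and the constants are uniform for small $|t|$.

Let $P_t$ have mediator density $\pi^{(t)}+tH_t$. Tilt the law of $(C,A)$ by $1+ts_1$, with $s_1$ bounded and centered. Tilt the conditional law of $Y$ by $1+ts_2$, with $s_2$ bounded and centered given $(C,A,M)$. The score of this path is
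$$s=s_1+s_2+g_0/f_j+H/\pi.$$
These scores form a linear space $\mathcal S$ with property (b).

*Step 4: density.* Let $h\in L^2(P)$ be centered and orthogonal to $\mathcal S$. It suffices to show that $h\in\Lambda^{\rm QR}$. Orthogonality to all $s_1$ and $s_2$ shows that $h=h(C,A,M)$ and $E(h\mid C,A)=0$.

Given $(C,A)$, take the Hoeffding decomposition of $h$ under the product density $\nu$. This is legitimate because $\pi/\nu$ is bounded above and below. For every basic direction, $E\int hH=E(hH/\pi)=0$. So all components indexed by free sets vanish.

The remaining index sets are $\varnothing$ and those with $j\in T\subseteq I\cup\{j\}$. Hence
$$h=h_0(C,A)+h_1(C,A,M_j,M_I),\qquad\int h_1\pi_j\,d\lambda_j=0.$$
Conditional independence of $M_j$ and $M_I$ gives $E(h_1\mid C,A,M_I)=0$. Therefore $h_0=E(h\mid C,A)=0$.

The set $I$ contains the ancestors of its members, so $\prod_{k\in I}f_k=\pi_I$. Integrating out the other mediators in reverse topological order gives
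$$0=E(hg_0/f_j)=E\int g_0\Big(\int h_1\pi_I\,d\lambda_I\Big)d\lambda_j\qquad\text{for every }g_0.$$
So the inner integral, which equals $E(h\mid C,A,M_j)$, does not depend on $m_j$. Its conditional mean is zero, so it vanishes. Thus $h\in\Lambda^{\rm QR}$. ∎

**Proof of Theorem 6.3.** *Part (i).* We have $E(D^{\rm np}D^{\rm QR})=V^{\rm QR}$. By Lemma A.2(a), there is therefore $s\in\mathcal S$ with
$$\dot\psi:=E(D^{\rm np}s)>0,\qquad\dot\psi^2/Es^2>V.$$
Let $P_t$ be its path. For each component take
$$\mathcal F_b=\{\text{the $b$th nuisance function of }P_t:\ t\in\mathbb Q,\ |t|\le t_0\}.$$
By Lipschitz continuity, these classes have index one when $t_0$ is small. They are correct at every $P_t$ with $|t|\le t_0$. Decrease $\varepsilon'$ so that $\varepsilon'\le\varepsilon/2$.

The law $P_t$ need not be Markov, but honesty transfers to it, as we now show. Fix $n$ and $t$. Partition the range of $C$ into $L$ cells of equal $P_t$-probability. Independently for each cell, draw a label from the mixing weights of Lemma A.2(b).

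For a label vector $\iota$, let $P^\iota$ use the labelled Markov density on each cell. Let it keep the law of $(C,A)$ and the conditional law of $Y$ from $P_t$. Then $P^\iota$ is Markov and has the same $(e,\pi_j,\mu)$ as $P_t$. So $P^\iota\in\mathscr M_2$.

When $C_1,\dots,C_n$ fall in distinct cells, their labels are independent. Hence
$$\mathrm{TV}\{E_\iota(P^\iota)^n,\ P_t^n\}\le n^2/L.$$
Given $(\pi_j,\mu)$, the effect $DM_j$ is linear in the mediator density. So $\psi(P^\iota)$ is a sum of $L$ independent terms of size $O(1/L)$, with mean $\psi(P_t)$ and variance $O(1/L)$.

Let $\alpha_n$ be the supremum over $\mathscr M_2$ of the noncoverage probability of $U_n$. Averaging over $\iota$ and letting $L\to\infty$ gives
$$P_t^n\{U_n<\psi(P_t)-1/n\}\le\alpha_n.\tag{A.10}$$

Fix $x'>x$ and put $t_n=x'/(\dot\psi\sqrt n)$. By (A.2), $\sqrt n\{\psi(P_{t_n})-\psi(P)\}\to x'$. So by (A.10), the event $\mathcal E_n=\{\sqrt n(U_n-\psi(P))\le x\}$ has $P_{t_n}^n$-probability at most $\alpha+o(1)$.

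Put $\varsigma=x'\|s\|/\dot\psi$, which is less than $x'/\sqrt V$. By a Taylor expansion and the central limit theorem, $\log(dP_{t_n}^n/dP^n)$ converges to $N(-\varsigma^2/2,\varsigma^2)$ under $P^n$, and to $N(\varsigma^2/2,\varsigma^2)$ under $P^n_{t_n}$. The Neyman–Pearson lemma then gives
$$\limsup_nP^n(\mathcal E_n)\le\Phi(\varsigma-z).$$
Letting $x'\downarrow x$ proves (6.1).

*Part (ii).* By Proposition 4.1, scores of Markov paths approximate $D^{\rm G}$. Choose such a path with $\dot\psi>0$ and $\dot\psi^2/Es^2>V$, and define the classes as before. Now $P_t$ itself lies in all four models, so (A.10) is immediate. The rest of the argument is unchanged. ∎

**Proof of Proposition 6.4.** Under $P_0$, let all variables be independent, with $C$ uniform on $[0,1]$, $A$ a fair coin, and $M_1,\dots,M_p,Y$ fair signs. Let $u_1,u_2,\dots$ be the Rademacher functions on $[0,1]$. Put $s^2=\Delta(n)/8$ and $N=\lceil s^{-v}\rceil$, and define
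$$\frac{dP_i}{dP_0}=1+s\,u_i(C)M_j(1-A+AY),\qquad 1\le i\le N.$$

The mediators are independent given $(C,A)$, so each law is Markov to every graph. Assumption 2.2 holds because $s<1/2$.

Let each class consist of the corresponding nuisance functions of $P_0,\dots,P_N$. They all lie within $s$ of that of $P_0$ in the supremum norm, and $N+1\le(3/s)^v$. So Assumption 5.1 holds.

Under $P_i$ with $i\ge1$, we have $\mu_S^1=su_i(C)M_j$, $\mu_S^0=0$, $\pi_j^1=1$ and $\pi_j^0=1+su_i(C)M_j$. Hence
$$DM_j=-s^2,\qquad TE=0,\qquad CE_S=s^2/2,\qquad\overline{IM}_j=s^2/2.$$
Both effects vanish under $P_0$, which gives the stated separation.

By orthonormality of the $u_i$, the $\chi^2$ divergence of the mixture from $P_0^n$ is
$$\{(1+s^2)^n-1\}/N\le s^v\exp(ns^2).$$
Put $y=1+\log(n/v)$. Then $\Delta(n)=y\exp(1-y)\le2\exp(-y/2)$, so $s\le\exp(-y/4)$. Also $ns^2=vy/8$. The divergence is therefore at most $\exp(-vy/8)$. This tends to zero, because $vy\ge1+\log n$. ∎
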